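\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\algorithmicrequire}{{\bf Input:}}
\renewcommand{\algorithmicensure}{{\bf Output:}}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pair}{pair}
\DeclareMathOperator{\diag}{diag}

\title{The minimal number of inexact matrix-vector multiplications for deterministic orthogonalization with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thin QR factorization of an $m\times n$ matrix in the inner product of a symmetric positive definite matrix $A$ can be computed with $n$ exact matrix-vector multiplications (MV) by $A$.
We determine the cost for deterministic algorithms when each MV has a worst-case relative error $\eta\in(0,1)$ in the energy norm and all other operations are exact.
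For fixed $\eta$ and $n+k$ MV, the best bound that can be guaranteed on the norms of $Q^{\T}AQ$ and its inverse is $(1-\eta^2)^{-n/(2k+2)}$, up to a factor $O(k+1)$.
It is attained by modified Gram-Schmidt followed by $k$ corrections.
Thus $n$ MV allow exponential growth, and $n+\Theta(n/\log n)$ MV are necessary and sufficient for a bound $n^C$ with fixed $C>1$.
The same count is necessary and sufficient for solving a positive definite system of order $n$ to any fixed relative energy error in $(\eta,1)$, and for solving a weighted least squares problem within any fixed factor larger than $(1-\eta^2)^{-1/2}$.
The upper bounds involve no condition number, and the lower bounds on these counts hold for polynomially conditioned $A$.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times m}$ be symmetric positive definite (spd) and let $Z\in\R^{m\times n}$ have full column rank.
This paper studies the cost of the factorization
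\begin{equation}
Z=QR,\qquad Q^{\T}AQ=I_n,
\label{eq:qr}
\end{equation}
with $R$ upper triangular, when $A$ is available only through matrix-vector multiplications (MV).
We also study the weighted least squares problem $\min_{\bm y}\|\bm b-Z\bm y\|_A$, which underlies weighted GMRES, and the linear system $A\bm x=\bm b$.

Imakura and Yamamoto \cite{IY} reduced the cost of modified Gram-Schmidt (MGS) for \eqref{eq:qr} from $2n$ MV to $n$ MV, and estimated $n$ MV to be the minimum.
Their implementation MGS-HA uses a single product both to normalize a vector and to project against it.
In their experiments this also improved the accuracy.
Rounding error bounds for \eqref{eq:qr} are available for Gram-Schmidt methods \cite{RTSK,IY} and Cholesky-based methods \cite{LL}, and Householder methods are treated in \cite{Shao,HS}.
These are perturbation results, informative when the error of an MV times a power of the dimension is small.
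They do not tell us how many MV are needed when the MV are only moderately accurate.

We call an operation an \emph{$\eta$-MV}, where $0<\eta<1$, if on input $\bm v$ it returns some $\widehat{\bm x}$ with
\begin{equation}
\|\widehat{\bm x}-A\bm v\|_{A^{-1}}\le\eta\|\bm v\|_A .
\label{eq:model}
\end{equation}
The error is otherwise arbitrary and may depend on all earlier calls.
Energy norm conditions of this kind are standard for operators applied by an inner iteration or in low precision \cite{GY,Notay,GSTT1}.
A floating-point MV with unit roundoff ${\bf u}$ satisfies \eqref{eq:model} with $\eta=O(m^{3/2}){\bf u}\kappa(A)$.
Throughout, algorithms are deterministic, know $\eta$, access $A$ only by $\eta$-MV, and perform all other operations exactly.
We put
\[
\rho:=(1-\eta^2)^{-1/2}
\]
and measure the quality of $Q$ by its \emph{distortion}
\[
D(Q):=\max\{\|G\|,\|G^{-1}\|\},\qquad G=Q^{\T}AQ .
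\]
The number $D(Q)-1$ bounds the loss of $A$-orthogonality $\|G-I_n\|$ and agrees with it to first order.
Let $D_*(n,k)$ be the smallest distortion that an algorithm with at most $n+k$ MV can guarantee for all $A$ and $Z$, subject to $Z=QR$.

Our first result is that, for all $n\ge1$ and $k\ge0$,
\begin{equation}
\tfrac12\,\rho^{\,n/(k+1)}\ \le\ D_*(n,k)\ \le\ 2\rho\,(k+1)\,\rho^{\,n/(k+1)} .
\label{eq:main}
\end{equation}
Every $n$-MV algorithm therefore has exponential worst-case growth, and $k$ further MV take its $(k+1)$-th root.
For example, if $\eta=0.2$ and $n=1000$, then $1000$ MV cannot guarantee a distortion below $3\times10^8$, whereas $1019$ MV guarantee one below $114$.
On the other hand, if $\eta\le1/2$ and $\eta^2n<1$, then MGS-HA has $D(Q)-1=O(\eta\sqrt n)$, and no algorithm with $2n$ MV improves this order.

Our second result replaces the finite termination property of the conjugate gradient method.
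Fix $\eta<\eta'<1$.
Then
\[
n+\Theta(n/\log n)\ \text{ MV}
\]
are necessary and sufficient to solve every spd system of order $n$ with relative error $\eta'$ in the $A$-norm.
The same count holds for weighted least squares with $n$ unknowns, where the residual must be within a fixed factor $\rho'>\rho$ of the minimum.
No number of MV guarantees an error below $\eta$ or a factor below $\rho$.

The closest earlier work on the solvers is the theory of inexact Krylov methods \cite{SS,GSTT1,GSTT2}.
It gives sufficient tolerances, which tighten as the number of steps grows, whereas our $\eta$ is fixed.
Lower bounds for exact MV \cite{Nem,BHSW} cannot exceed $n$, because $n$ exact MV determine the matrix.
To our knowledge, neither \eqref{eq:main} nor a bound of the form $n+\Theta(n/\log n)$ has appeared before.
Techniques taken from elsewhere are credited where they are used.

Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:upper} proves their error bounds.
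Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} lists what remains open.

We write $\|\bm x\|_A=\sqrt{\bm x^{\T}A\bm x}$, and $\|\cdot\|$ for the 2-norm.
The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite.
The orthogonal projector onto a subspace $U$ is $\Pi_U$, the $j$-th coordinate vector is $\bm e_j$, and logarithms are natural.

\section{Implementations with $n+k$ MV}
\label{sec:alg}

\subsection{A symmetric form of the error model}
We call $(\bm v,\bm x)$ \emph{$\rho$-admissible for $A$}, or simply admissible, if
\begin{equation}
\|\bm v\|_A^2+\|\bm x\|_{A^{-1}}^2\le2\rho\,\bm v^{\T}\bm x .
\label{eq:adm}
\end{equation}
This condition is unchanged when $(\bm v,A)$ and $(\bm x,A^{-1})$ are exchanged.

\begin{proposition}
\label{prop:adm}
{\rm(i)} Condition \eqref{eq:model} holds if and only if $(\bm v,\rho\widehat{\bm x})$ is admissible for $A$.

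{\rm(ii)} If $V$ has full column rank and $(V\bm v,\bm x)$ is admissible for $A$, then $(\bm v,V^{\T}\bm x)$ is admissible for $V^{\T}AV$.
\end{proposition}
\begin{proof}
Squaring \eqref{eq:model} gives $\|\widehat{\bm x}\|_{A^{-1}}^2+\rho^{-2}\|\bm v\|_A^2\le2\bm v^{\T}\widehat{\bm x}$.
Multiplication by $\rho^2$ proves (i).
Part (ii) follows from $V(V^{\T}AV)^{-1}V^{\T}\preceq A^{-1}$.
\end{proof}

For $\bm v\ne\bm0$, the operation $(\bm q,\bm p,f)=\pair_A(\bm v)$ performs one $\eta$-MV and sets
\[
\bm x=\rho\widehat{\bm x},\qquad f=\sqrt{\bm v^{\T}\bm x},\qquad \bm q=\bm v/f,\qquad \bm p=\bm x/f .
\]
By \eqref{eq:adm}, we have $f>0$ and
\begin{equation}
\bm p^{\T}\bm q=1,\qquad
\|\bm q\|_A^2+\|\bm p\|_{A^{-1}}^2\le2\rho,\qquad
\|\bm q\|_A\|\bm p\|_{A^{-1}}\le\rho .
\label{eq:pair}
\end{equation}
By Proposition~\ref{prop:adm}(ii), the operation $\pair_{V^{\T}AV}$ also costs one $\eta$-MV with $A$.

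\subsection{An $(n+k)$-MV implementation of MGS}
Algorithm~\ref{alg:qr} begins with MGS-HA \cite{IY}, changed only by the scalar factor $\rho$.
It then works in the coordinates of the computed basis $V$, where it accumulates $S=\sum\bm q\bm q^{\T}$ and $T=\sum\bm p\bm p^{\T}$ over all pairs.
By \eqref{eq:pair}, the unknown Gram matrix $G_0=V^{\T}AV$ is bounded above by a multiple of $S^{-1}$ and below by a multiple of $T$.
Each correction spends one MV in the direction where these two bounds are furthest apart.
Boxes mark the steps that use an MV.

\begin{algorithm}[t]
\caption{MGS-HA with $k$ corrections}
\label{alg:qr}
\begin{algorithmic}[1]
\REQUIRE $Z=[\bm z_1,\dots,\bm z_n]$, an integer $k\ge0$, and $\eta$-MV with $A$
\ENSURE $Q$ and an upper triangular $R$ with $Z=QR$
\FOR{$j=1,\dots,n$}
\STATE $\bm w=\bm z_j$
\FOR{$i=1,\dots,j-1$}
\STATE $r_{ij}=\bm p_i^{\T}\bm w$, \quad $\bm w\leftarrow\bm w-r_{ij}\bm v_i$
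\ENDFOR
\STATE \fbox{$(\bm v_j,\bm p_j,r_{jj})=\pair_A(\bm w)$}
\ENDFOR
\STATE $V=[\bm v_1,\dots,\bm v_n]$, \ $P=[\bm p_1,\dots,\bm p_n]$, \ $R_0=(r_{ij})$
\STATE $S=I_n$, \quad $T=(V^{\T}P)(V^{\T}P)^{\T}$
\FOR{$i=1,\dots,k$}
\STATE Choose $\bm y\ne\bm0$ minimizing $\bm y^{\T}T\bm y/\bm y^{\T}S^{-1}\bm y$.
\STATE \fbox{$(\bm q,\bm p,f)=\pair_{V^{\T}AV}(\bm y)$}
\STATE $S\leftarrow S+\bm q\bm q^{\T}$, \quad $T\leftarrow T+\bm p\bm p^{\T}$
\ENDFOR
\STATE Let $M$ be the spd solution of $MSM=T$, with Cholesky factorization $M=C^{\T}C$.
\STATE $Q=VC^{-1}$, \quad $R=CR_0$
\end{algorithmic}
\end{algorithm}

The matrix $M=S^{-1/2}(S^{1/2}TS^{1/2})^{1/2}S^{-1/2}$ is the geometric mean of $S^{-1}$ and $T$.
The same mean is used in \cite{Li} to fit a preconditioner to noisy Hessian-vector products.
Apart from the MV, the algorithm needs $O(mn(n+k))$ flops and $O(k+1)$ dense matrix operations of order $n$, including eigendecompositions.

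\subsection{An implementation for linear systems and least squares}
Algorithm~\ref{alg:qr} reduces both remaining problems to a system $G\bm v=\bm\ell$, where a bound $\Theta$ on $\tr G$ and $\tr G^{-1}$ is known.
We will have $\Theta$ slightly larger than $n$, so we need a solver whose cost is a power of $\Theta$ below one.

Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon^2/(10\rho^2)$.
Let $s=2^h$ be the least power of two such that
\begin{equation}
s^{2+\gamma}\ge18\rho^3\Theta^2/\varepsilon^4,
\qquad\text{and let}\quad \tau=\Theta/s .
\label{eq:param}
\end{equation}
We may assume $s\le\Theta$, by increasing $\Theta$ if necessary to a constant that depends only on $\rho$ and $\varepsilon$.

Algorithm~\ref{alg:solve} keeps a list of triples $(\bm q_i,\bm p_i,f_i)$, called cuts, and the polyhedron
\[
\mathcal C=\{\bm r:\ \bm\ell^{\T}\bm r=1,\ \ \bm p_i^{\T}\bm r\le(1-\varepsilon)f_i\ \text{ for all cuts}\}.
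\]
It combines four known devices: projection as in level methods \cite{LNN}, rank-one changes of metric as in \cite{CCG}, Kakutani's dyadic averaging in uniformly convex spaces \cite{Kak}, and recovery of the output from multipliers as in \cite{NOR}.

\begin{algorithm}[t]
\caption{Solution of $G\bm v=\bm\ell$ under trace bounds}
\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE $\bm\ell\ne\bm0$, the parameters $\varepsilon,s,\tau$, and $\eta$-MV with $G$
\ENSURE $\bm v$ such that $(\bm v,\bm\ell)$ is $\rho(1-\varepsilon)^{-3}$-admissible for $G$
\STATE $H=I$, and the list of cuts is empty.
\FOR{$t=1,\dots,s$}
\REPEAT
\STATE If $\mathcal C$ is empty, go to line~\ref{line:final}.
\STATE Let $\bm r_t$ minimize $\|\bm r\|_H$ over $\mathcal C$.
\STATE \fbox{$(\bm q,\bm p,f)=\pair_G(\bm r_t)$}, \quad $\omega=\bm p^{\T}H^{-1}\bm p$
\STATE If $\omega>\tau$, set $H\leftarrow H+\bm p\bm p^{\T}$.
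\UNTIL{$\omega\le\tau$}
\STATE Add the cut $(\bm q,\bm p,f)$.
\FORALL{$j\ge1$ such that $2^j$ divides $t$}
\STATE Add the cut \fbox{$\pair_G\bigl(2^{-j}(\bm r_{t-2^j+1}+\dots+\bm r_t)\bigr)$}.
\ENDFOR
\ENDFOR
\STATE \label{line:final}Minimize $\|\bm\ell-\sum_i\lambda_i\bm p_i\|_{H^{-1}}$ subject to $\lambda_i\ge0$ and $(1-\varepsilon)\sum_i\lambda_if_i\le1$.
\STATE $\bm v=\sum_i\lambda_i\bm q_i$
\end{algorithmic}
\end{algorithm}

\section{Analysis of error bounds}
\label{sec:upper}

\subsection{Upper bound of the distortion}
For $G=Q^{\T}AQ$, let $E=G+G^{-1}-2I_n$.
This matrix is positive semidefinite, and
\begin{equation}
D(Q)+D(Q)^{-1}-2=\|E\|\le\tr E .
\label{eq:DE}
\end{equation}
We compare traces with determinants, as is done for quasi-Newton updates \cite{BN} and for the rounding of polytopes \cite{Kha}.
The role of MGS-HA is to make the initial determinant exactly one, whatever $A$, $Z$ and the errors are.

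\begin{theorem}
\label{thm:qr}
For every spd $A$ and every $Z$ of full column rank, Algorithm~\ref{alg:qr} uses $n+k$ MV and returns $Z=QR$ with
\begin{equation}
\tr E+2\le2(k+1)\,\rho^{(n+k)/(k+1)} .
\label{eq:upper}
\end{equation}
\end{theorem}
\begin{proof}
Since $Z$ has full column rank, $\pair_A$ is never applied to $\bm0$.
Clearly $Z=VR_0=QR$.
After the $i$-th inner step, $\bm w$ is orthogonal to $\bm p_1,\dots,\bm p_i$.
This follows by induction from $\bm p_i^{\T}\bm v_i=1$ and from $\bm p_l^{\T}\bm v_i=0$ for $l<i$.
Hence $P^{\T}V$ is unit lower triangular, and $\det S=\det T=1$ before the corrections.

From now on, $S$ and $T$ denote the final matrices.
Since $T=C^{\T}CSC^{\T}C$, we can define the spd matrix
\[
\Sigma:=CSC^{\T}=C^{-\T}TC^{-1} .
\]
Its square is similar to $ST$.
Its smallest eigenvalue $\sigma$ therefore satisfies $\sigma^2=\min_{\bm y}\bm y^{\T}T\bm y/\bm y^{\T}S^{-1}\bm y$.

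The matrices $S$ and $T$ are sums over the $n$ pairs $(\bm e_j,V^{\T}\bm p_j)$ and the $k$ correction pairs.
All these pairs satisfy \eqref{eq:pair} for $G_0=V^{\T}AV=C^{\T}GC$.
Thus
\[
\tr\bigl((G+G^{-1})\Sigma\bigr)=\tr(G_0S)+\tr(G_0^{-1}T)\le2\rho(n+k).
\]
Because $E\succeq0$ and $\Sigma\succeq\sigma I$, this gives
\begin{equation}
\tfrac12\sigma\tr E+\tr\Sigma\le\rho(n+k).
\label{eq:trace}
\end{equation}

Next consider a correction $(\bm q,\bm p)$ made when the matrices are $S'\preceq S$ and $T'\preceq T$.
The minimum of the Rayleigh quotient does not decrease as the matrices increase, so $\bm q^{\T}T'\bm q\le\sigma^2\bm q^{\T}S'^{-1}\bm q$.
The Cauchy-Schwarz inequality gives $(\bm p^{\T}T'^{-1}\bm p)(\bm q^{\T}T'\bm q)\ge(\bm p^{\T}\bm q)^2=1$.
Hence the correction multiplies $\det(S'T')$ by
\begin{equation}
(1+\bm q^{\T}S'^{-1}\bm q)(1+\bm p^{\T}T'^{-1}\bm p)
\ge\frac{\bm q^{\T}S'^{-1}\bm q}{\bm q^{\T}T'\bm q}\ge\sigma^{-2}.
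\label{eq:gain}
\end{equation}
It follows that $\det\Sigma\ge\sigma^{-k}$.
The other $n-1$ eigenvalues of $\Sigma$ thus have product at least $\sigma^{-(k+1)}$.
Applying $\lambda\ge\rho(1+\log(\lambda/\rho))$ to each of them, we obtain
\[
\tr\Sigma\ge\sigma+\rho\bigl(n-1-(k+1)\log\sigma-(n-1)\log\rho\bigr).
\]
We insert this in \eqref{eq:trace} and use $1+\log y\le y$:
\[
\sigma\bigl(\tfrac12\tr E+1\bigr)
\le\rho(k+1)\Bigl(1+\log\bigl(\sigma\rho^{\frac{n-1}{k+1}}\bigr)\Bigr)
\le(k+1)\,\sigma\rho^{\frac{n+k}{k+1}} .
\]
Division by $\sigma/2$ proves \eqref{eq:upper}.
\end{proof}

The same identities control the basis $V$ of MGS-HA itself.
Before the corrections, we have $\tr G_0+\tr(G_0^{-1}T)\le2\rho n$ and $\tr(G_0^{-1}T)\ge n+\log\det(G_0^{-1}T)=n-\log\det G_0$.
The eigenvalues $g_i$ of $G_0$ therefore satisfy
\begin{equation}
\sum_i(g_i-1-\log g_i)\le2(\rho-1)n .
\label{eq:ha}
\end{equation}
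In particular, $D(V)-1=O(\eta\sqrt n)$ if $\eta\le1/2$ and $\eta^2n<1$.

\subsection{Successive orthogonalization}
The corrections can also be made as the columns arrive.
Fix $K>e$, and keep in $\R^m$ the vectors $\bm p_i$ of all MV made so far.
For a new column $\bm z$, choose $\bm w=\bm z-V\bm c$ to minimize $\sum_i(\bm p_i^{\T}\bm w)^2$.
Compute $(\bm q,\bm p,f)=\pair_A(\bm w)$ and append $\bm q$ to $V$.
Then make corrections until $\sigma\ge1/K$.
As before, $S$ and $T$ are formed from all pairs in the coordinates of $V$.
The basis $Q=VC^{-1}$ is kept in factored form, since $C$ changes with each column.

\begin{proposition}
For every $j$, the number $k$ of corrections made for the first $j$ columns is at most $j\log\rho/(\log K-1)$.
The basis for these columns satisfies $D(Q)\le2+2\rho K(j+k)$.
\end{proposition}
\begin{proof}
By the normal equations for $\bm c$, appending a column replaces $S$ by $\diag(S,1)$ and $T$ by $\diag(T,t)+\widetilde{\bm p}\widetilde{\bm p}^{\T}$.
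Here $t\ge0$, and the last entry of $\widetilde{\bm p}=V^{\T}\bm p$ is $1$.
Thus $\det(ST)$ does not decrease.
By the first inequality in \eqref{eq:gain}, each correction multiplies it by at least $K^2$.
Inequality \eqref{eq:trace} holds at every stage, with $j$ in place of $n$.
Hence $K^k\le\det\Sigma\le(\tr\Sigma/j)^j\le\rho^je^k$, which bounds $k$.
The bound on $D(Q)$ follows from \eqref{eq:DE} and \eqref{eq:trace}.
\end{proof}

\subsection{Upper bound for linear systems and least squares}
\begin{proposition}
\label{prop:solve}
Let $G$ be spd with $\tr G\le\Theta$ and $\tr G^{-1}\le\Theta$, and let $s\le\Theta$ and $\tau$ be given by \eqref{eq:param}.
Then Algorithm~\ref{alg:solve} uses at most $6\rho s$ MV, and $(\bm v,\bm\ell)$ is $\rho(1-\varepsilon)^{-3}$-admissible for $G$.
\end{proposition}
\begin{proof}
\emph{Step 1: the number of MV.}
Suppose that $H$ is updated, so that $\omega>\tau\ge1$.
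By the Sherman-Morrison formula, the Cauchy-Schwarz inequality and \eqref{eq:pair}, the update decreases $\tr(GH^{-1})$ by
\[
\frac{\|H^{-1}\bm p\|_G^2}{1+\omega}\ge\frac{\omega^2}{\|\bm p\|_{G^{-1}}^2(1+\omega)}\ge\frac{\tau}{4\rho}.
\]
There are therefore at most $4\rho\Theta/\tau=4\rho s$ updates.
Every other MV produces a cut, and there are fewer than $2s$ cuts.
This proves the count.
It also shows that, at all times,
\begin{equation}
\tr(G^{-1}H)\le\Theta+8\rho^2s\le9\rho^2\Theta,
\qquad\text{hence}\qquad G^{-1}\preceq9\rho^2\Theta H^{-1}.
\label{eq:H}
\end{equation}

In Steps 2 and 3 we assume that $\mathcal C$ is nonempty when line~\ref{line:final} is reached.
Then all of $\bm r_1,\dots,\bm r_s$ have been computed.

\emph{Step 2: averaging.}
Take a dyadic block of indices $t$, and let $\bm r'$ and $\bm r''$ be the means of $\bm r_t$ over its first and second halves.
The cut $(\bm q,\bm p,f)$ of $\bm r'$ is added before the second half is computed.
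Hence $\bm p^{\T}\bm r'=f$ and $\bm p^{\T}\bm r''\le(1-\varepsilon)f$.
By \eqref{eq:pair},
\[
\|\bm r'-\bm r''\|_G\ge\frac{\varepsilon f}{\|\bm p\|_{G^{-1}}}\ge\frac{\varepsilon}{\rho}\|\bm r'\|_G .
\]
The triangle inequality then gives $\|\bm r''\|_G\le(2\rho/\varepsilon)\|\bm r'-\bm r''\|_G$.
Thus $\|\bm r'\|_G^2+\|\bm r''\|_G^2\le5(\rho/\varepsilon)^2\|\bm r'-\bm r''\|_G^2$, and the parallelogram law yields
\[
\Bigl\|\frac{\bm r'+\bm r''}{2}\Bigr\|_G^2\le(1-\gamma)\,\frac{\|\bm r'\|_G^2+\|\bm r''\|_G^2}{2}.
\]
We apply this on all $h$ levels.
The mean $\bar{\bm r}$ of all the $\bm r_t$ has $\bm\ell^{\T}\bar{\bm r}=1$, so $\|\bar{\bm r}\|_G\ge1/\|\bm\ell\|_{G^{-1}}$.
Since $(1-\gamma)^{-h}\ge s^\gamma$, we obtain
\begin{equation}
\sum_{t=1}^s\|\bm r_t\|_G^2\ge\frac{s^{1+\gamma}}{\|\bm\ell\|_{G^{-1}}^2}.
\label{eq:avg}
\end{equation}

\emph{Step 3: growth of the minimum.}
The quantity $\varphi=\min_{\bm r\in\mathcal C}\|\bm r\|_H^2$ never decreases, because $\mathcal C$ shrinks and $H$ grows.
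Let $\bm r_t$ be accepted with cut $(\bm q,\bm p,f)$, when the matrix is $H$ and the minimum is $\varphi$.
Let $\bm r_+$ be the minimizer just after this cut is added.
By convexity, $\|\bm r_+\|_H^2\ge\varphi+\|\bm r_+-\bm r_t\|_H^2$.
Moreover, $\varepsilon f\le\bm p^{\T}(\bm r_t-\bm r_+)\le\sqrt\tau\,\|\bm r_+-\bm r_t\|_H$ and $\|\bm r_t\|_G^2\le2\rho f^2$.
So $\varphi$ increases by at least $\varepsilon^2\|\bm r_t\|_G^2/(2\rho\tau)$.
By \eqref{eq:avg} and \eqref{eq:param}, its final value satisfies
\begin{equation}
\varphi\ge\frac{\varepsilon^2s^{2+\gamma}}{2\rho\Theta\|\bm\ell\|_{G^{-1}}^2}
\ge\frac{9\rho^2\Theta}{\varepsilon^2\|\bm\ell\|_{G^{-1}}^2}.
\label{eq:phi}
\end{equation}

\emph{Step 4: the multipliers.}
We claim that the solution in line~\ref{line:final} satisfies
\begin{equation}
\Bigl\|\bm\ell-\sum_i\lambda_i\bm p_i\Bigr\|_{G^{-1}}\le\varepsilon\|\bm\ell\|_{G^{-1}} .
\label{eq:cert}
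\end{equation}
If $\mathcal C$ is empty, Farkas' lemma gives $\nu_i\ge0$ and $\mu$ with $\mu\bm\ell=\sum\nu_i\bm p_i$ and $(1-\varepsilon)\sum\nu_if_i<\mu$.
Then $\lambda_i=\nu_i/\mu$ is feasible, and the minimum in line~\ref{line:final} is zero.

Otherwise, the optimality conditions at the final minimizer $\bm r$ give $\nu_i\ge0$ and $\mu$ with
\[
H\bm r=\mu\bm\ell-\sum_i\nu_i\bm p_i,\qquad
\varphi=\mu-(1-\varepsilon)\sum_i\nu_if_i .
\]
Hence $\mu\ge\varphi>0$.
The choice $\lambda_i=\nu_i/\mu$ is feasible and has squared objective value $\varphi/\mu^2\le1/\varphi$.
Now \eqref{eq:H} and \eqref{eq:phi} imply \eqref{eq:cert}.

\emph{Step 5: the output.}
Let $\Lambda=\sum\lambda_i$.
Convexity and \eqref{eq:pair} give $\|\bm v\|_G^2+\|\sum\lambda_i\bm p_i\|_{G^{-1}}^2\le2\rho\Lambda^2$.
Together with \eqref{eq:cert}, this yields
\[
\|\bm v\|_G^2+\|\bm\ell\|_{G^{-1}}^2\le2\rho(1-\varepsilon)^{-2}\Lambda^2 .
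\]
Every argument $\bm r$ of $\pair_G$ has $\bm\ell^{\T}\bm r=1$, so $\bm\ell^{\T}\bm q_i=1/f_i$.
Therefore
\[
\Lambda^2\le\Bigl(\sum_i\lambda_if_i\Bigr)\Bigl(\sum_i\lambda_i/f_i\Bigr)\le(1-\varepsilon)^{-1}\bm\ell^{\T}\bm v ,
\]
which completes the proof.
\end{proof}

\begin{theorem}
\label{thm:solve}
Fix $0<\eta<\eta'<1$ and put $\rho'=(1-\eta'^2)^{-1/2}$.
Each of the following can be computed with $n+O(n/\log n)$ MV, where the constant depends only on $\eta$ and $\eta'$.
\begin{itemize}
\item[\rm(i)] For any spd $A$ of order $n$ and any $\bm b$, a vector $\bm x$ with $\|\bm x-A^{-1}\bm b\|_A\le\eta'\|A^{-1}\bm b\|_A$.
\item[\rm(ii)] For any spd $A$ of order $m$, any $Z\in\R^{m\times n}$ of full column rank and any $\bm b$, a vector $\widehat{\bm y}$ with $\|\bm b-Z\widehat{\bm y}\|_A\le\rho'\min_{\bm y}\|\bm b-Z\bm y\|_A$.
\end{itemize}
\end{theorem}
\begin{proof}
Define $\varepsilon$ by $\rho'=\rho(1-\varepsilon)^{-3}$.
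No MV is needed if $\bm b=\bm0$ in (i), or if $\bm b$ lies in the range of $Z$ in (ii).
Otherwise, apply Algorithm~\ref{alg:qr} to $I_n$ in case (i) and to $[Z,\bm b]$ in case (ii).
Let $d\in\{n,n+1\}$ be the number of columns, and take $k=\lceil4d\log\rho/(\gamma\log d)\rceil$.
Then $\rho^{d/(k+1)}\le d^{\gamma/4}$, and Theorem~\ref{thm:qr} gives
\[
\tr G+\tr G^{-1}\le2d+2\rho(k+1)d^{\gamma/4}=O(d^{1+\gamma/4}).
\]
With this bound as $\Theta$, Algorithm~\ref{alg:solve} uses $O(d^{(2+\gamma/2)/(2+\gamma)})=o(n/\log n)$ MV.

In case (i), take $\bm\ell=Q^{\T}\bm b$.
By Proposition~\ref{prop:solve}, the pair $(\bm\ell,\bm v)$ is $\rho'$-admissible for $G^{-1}$.
Proposition~\ref{prop:adm}(i) then gives $\|\bm v/\rho'-G^{-1}\bm\ell\|_G\le\eta'\|\bm\ell\|_{G^{-1}}$.
So $\bm x=Q\bm v/\rho'$ has the required error.

In case (ii), take $\bm\ell=\bm e_d/R_{dd}$.
The residuals $\bm b-Z\bm y$ are exactly the vectors $Q\bm r$ with $\bm\ell^{\T}\bm r=1$, and their least $A$-norm is $1/\|\bm\ell\|_{G^{-1}}$.
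Admissibility gives $\|\bm v\|_G\|\bm\ell\|_{G^{-1}}\le\rho'\bm\ell^{\T}\bm v$.
So $\bm r=\bm v/\bm\ell^{\T}\bm v$ has the required norm, and $\widehat{\bm y}$ is read from $R^{-1}\bm r$.
\end{proof}

Part (ii) applies to a cycle of $n$ steps of weighted GMRES, when products with the coefficient matrix are exact and only the weight $A$ is inexact.
We take for $Z$ the image of a Krylov basis and for $\bm b$ the initial residual.
The final residual is then within the factor $\rho'$ of that of exact weighted GMRES, however small the latter is.

\section{Minimal computational costs}
\label{sec:lower}
We call the input $\bm v$ of an MV a \emph{query}, and the scaled output $\bm x=\rho\widehat{\bm x}$ its \emph{answer}.
By Proposition~\ref{prop:adm}(i), a run of an algorithm can occur for $A$ exactly when all its pairs $(\bm v,\bm x)$ are admissible for $A$.
Since the algorithm is deterministic, we may choose the answers first and $A$ afterwards.
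We may assume that all queries are nonzero and that the algorithm uses its full budget.

\subsection{Hiding a subspace}
The next proposition uses the errors to create one nearly exact linear dependence in each block of answers.
Each block then leaves one more dimension undetermined.
Knyazev and Lashuk \cite{KL} also choose adverse answers in a circular cone, for the purpose of slowing down the conjugate gradient method.

\begin{proposition}
\label{prop:hide}
Let $1\le B\le N$ be integers, let $L=\lfloor N/B\rfloor$, and let $1\le\Gamma\le\rho^{2L}/4$.
There is a rule for answering $N$ successive queries in $\R^d$ with the following properties.
\begin{itemize}
\item[\rm(a)] Each answer lies in the span of the queries made so far.
\item[\rm(b)] At the end there is a subspace $U$ with $\dim U\ge d-N+B$ that contains every vector orthogonal to all the queries.
\item[\rm(c)] All $N$ pairs are admissible for every symmetric $A$ that satisfies $\Gamma^{-1}I\preceq A\preceq I$ and is the identity on $U^\perp$.
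\end{itemize}
\end{proposition}
\begin{proof}
Put $\delta=\rho^2-1$ and $t=\lceil1/\delta\rceil$.
From $4\le\rho^{2L}\le e^{\delta L}$ we get $t\le L$.
We also have
\begin{equation}
t\delta\rho^{-2t}\ge1/4 .
\label{eq:quarter}
\end{equation}
Indeed, for $\delta\ge1$ the left side is $\delta/(1+\delta)$.
For $\delta<1$ we have $1\le t\delta<2$, and it is at least $t\delta e^{-t\delta}\ge2e^{-2}$.

By homogeneity, we may assume that the queries are unit vectors.
Divide the first $BL$ queries into $B$ consecutive blocks of length $L$, and treat each block as follows.

Answer its first $t$ queries $\bm v_1,\dots,\bm v_t$ by $\bm v_i/\rho$, and call them \emph{plain}.
Choose signs $s_i=\pm1$ one at a time so that $\bm g_0=\sum_is_i\bm v_i$ satisfies $\|\bm g_0\|^2\le t$.
Set $\bm g=\bm g_0$.
Answer each later query $\bm v$ of the block by a unit vector $\bm x\in{\rm span}\{\bm v,\bm g\}$ with
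\[
\bm v^{\T}\bm x\ge1/\rho,\qquad|\bm x^{\T}\bm g|\ge\eta\|\bm g\|,
\]
and replace $\bm g$ by $\bm g-(\bm x^{\T}\bm g)\bm x$.
To obtain $\bm x$, rotate $\bm v$ toward the nearer of $\pm\bm g$ by the angle $\arcsin\eta$, stopping if that direction is reached.
If $\bm g=\bm0$, take $\bm x=\bm v$.
Each such step multiplies $\|\bm g\|$ by at most $1/\rho$.
At the end of the block we therefore have $\|\bm g\|\le\sqrt t\,\rho^{t-L}$.

Answer the remaining $N-BL$ queries by $\bm x=\bm v$.
Property (a) is clear.

Let $U$ consist of the vectors $\bm u$ that are orthogonal to all non-plain answers and satisfy $s_1\bm v_1^{\T}\bm u=\dots=s_t\bm v_t^{\T}\bm u$ in each block.
These are $N-B$ linear conditions, each given by a vector in the span of the queries.
This proves (b).

Let $A$ be as in (c).
A non-plain answer lies in $U^\perp$, so $\|\bm v\|_A^2+\|\bm x\|_{A^{-1}}^2\le2\le2\rho\,\bm v^{\T}\bm x$.
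Now take a plain query $\bm v_i$, and let $\bm g$ be the final vector of its block.
For $\bm u\in U$ we have $t|\bm v_i^{\T}\bm u|=|\bm g_0^{\T}\bm u|=|\bm g^{\T}\bm u|$.
By \eqref{eq:quarter},
\[
\Gamma\|\Pi_U\bm v_i\|^2\le\frac{\Gamma\rho^{2t-2L}}{t}\le\frac{\rho^{2t}}{4t}\le\delta .
\]
Since $A^{-1}\preceq I+\Gamma\Pi_U$, the answer $\bm x=\bm v_i/\rho$ satisfies
\[
\|\bm v_i\|_A^2+\|\bm x\|_{A^{-1}}^2\le1+(1+\delta)/\rho^2=2=2\rho\,\bm v_i^{\T}\bm x .\qedhere
\]
\end{proof}

\subsection{Minimal cost of the QR factorization}
\begin{theorem}
\label{thm:minimax}
{\rm(i)} The bounds \eqref{eq:main} hold for all $n\ge1$, $k\ge0$ and $0<\eta<1$.
Moreover, let $1\le\Gamma\le\rho^{2n/(k+1)}/4$.
Then every deterministic algorithm with $n+k$ MV has $D(Q)\ge\sqrt\Gamma$ on some run with $Z=I_n$ and $\Gamma^{-1}I\preceq A\preceq I$.

{\rm(ii)} If $\eta\le1/2$ and $\lfloor\eta^2n\rfloor\le k\le n$, then $D_*=D_*(n,k)$ satisfies
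\[
\eta^2n/8\le D_*+D_*^{-1}-2\le13\eta^2n .
\]
That is, $D_*-1=\Theta(\eta\sqrt n+\eta^2n)$ with absolute constants.
\end{theorem}
\begin{proof}
For the lower bounds take $Z=I_n$, so that $Q$ is nonsingular.
Suppose that one run can occur for both $A_0$ and $A_1$, and let $D_0$ and $D_1$ be the two distortions of its output.
Writing a nonzero vector as $\bm u=Q\bm y$, we see that
\begin{equation}
D_0D_1\ge\bm u^{\T}A_0\bm u/\bm u^{\T}A_1\bm u .
\label{eq:two}
\end{equation}

(i) The upper bound follows from \eqref{eq:DE} and \eqref{eq:upper}.
For the lower bound, apply Proposition~\ref{prop:hide} with $d=n$, $N=n+k$ and $B=k+1$.
Then $L=\lceil n/(k+1)\rceil$, and $U$ contains a unit vector $\bm u$.
The run can occur for both $A_0=I$ and $A_1=I-(1-\Gamma^{-1})\bm u\bm u^{\T}$.
By \eqref{eq:two}, one of the two distortions is at least $\sqrt\Gamma$.
The largest permitted $\Gamma$ gives the lower bound in \eqref{eq:main}.
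If no $\Gamma$ is permitted, that bound is below $1$ and is trivial.

(ii) Run Algorithm~\ref{alg:qr} with $\lfloor\eta^2n\rfloor$ corrections, and note that $\log\rho\le\eta^2$.
If $\eta^2n<1$, then \eqref{eq:upper} gives $\tr E\le2(\rho^n-1)\le4\eta^2n$.
Otherwise it gives $\tr E\le4e\rho\,\eta^2n\le13\eta^2n$.

For the lower bound, answer $2n$ unit queries by $\bm x_i=\bm v_i$.
The matrix $\sum\bm v_i\bm v_i^{\T}$ has trace $2n$, so its $\lceil n/2\rceil$ smallest eigenvalues are at most $4$.
Let $W$ be spanned by corresponding eigenvectors, and consider
\[
\{\bm w\in W:\ |\bm v_i^{\T}\bm w|\le1\text{ for all }i\}.
\]
This polyhedron is either unbounded or has a vertex.
At a vertex at least $n/2$ constraints are active, so $4\|\bm w\|^2\ge\sum_i(\bm v_i^{\T}\bm w)^2\ge n/2$.
In both cases there is a unit vector $\bm u$ with $(\bm v_i^{\T}\bm u)^2\le8/n$ for all $i$.

Define $g\ge1$ by $g+g^{-1}-2=\eta^2n/8$, and put $A_\pm=I+(g^{\pm1}-1)\bm u\bm u^{\T}$.
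Then $\bm v_i^{\T}(A_\pm+A_\pm^{-1})\bm v_i\le2+\eta^2\le2\rho$, so the run can occur for both matrices.
By \eqref{eq:two}, $D_*\ge g$.
\end{proof}

If $\Gamma^{-1}I\preceq A\preceq I$, a Euclidean orthonormal basis scaled by $\Gamma^{1/4}$ has distortion at most $\sqrt\Gamma$.
For $\Gamma$ as in part (i), the $n+k$ MV thus give no better guarantee than no MV at all.
The bound for $k=0$ also applies to the naive $2n$-MV implementation of MGS in \cite{IY}.
Its second query in each step is a multiple of the first and can be answered proportionally.
Finally, \eqref{eq:ha} and part (ii) show that MGS-HA is optimal up to a constant among algorithms with at most $2n$ MV, provided that $\eta\le1/2$ and $\eta^2n<1$.

\subsection{Minimal cost of linear systems and least squares}
Here the hidden subspace must also affect the solution.
We arrange this by a change of coordinates during the first $n$ queries.
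The remaining queries are answered with a tridiagonal matrix inside the hidden subspace, following the classical resisting oracle argument \cite{Nem}.

\begin{theorem}
\label{thm:lsq}
Consider a deterministic algorithm for $\min_{\bm y}\|\bm b-Z\bm y\|_A$ with $[Z,\bm b]=I_{n+1}$.
Let $\chi$ be the $A$-norm of its residual divided by the minimum.
\begin{itemize}
\item[\rm(i)] Suppose that it uses at most $n+k$ MV, where $2k+2\le n$, and let $2\le\Gamma\le\rho^{2\lfloor n/(2k+2)\rfloor}/4$.
Then there is a run with
\[
\kappa(A)\le2(n+1)^3\Gamma,\qquad\chi\ge\frac{\sqrt\Gamma}{2(n+1)^2}.
\]
\item[\rm(ii)] Whatever the number of MV, there is a run with $\chi\ge\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\bm\ell=\bm e_{n+1}$.
The computed residual $\bm r$ has $\bm\ell^{\T}\bm r=1$, and $\chi=\|\bm r\|_A\|\bm\ell\|_{A^{-1}}$.

(i) \emph{Step 1: coordinates.}
Put $\bm\ell_0=\bm\ell$.
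When the $j$-th query $\bm v_j$ arrives, for $j\le n$, choose a unit vector $\bm u_j$ orthogonal to $\bm u_1,\dots,\bm u_{j-1}$ such that $\bm v_j\in{\rm span}\{\bm u_1,\dots,\bm u_j\}$.
Write
\[
\bm\ell_{j-1}=a_j\bm u_j+\beta_j\bm\ell_j,\qquad\beta_j\ge0,\qquad a_j^2+\beta_j^2=1,
\]
where $\bm\ell_j$ is a unit vector orthogonal to $\bm u_1,\dots,\bm u_j$.
If $\beta_j=0$, any such vector will do.
Define
\[
\bm y_j=\bm u_j-\frac{a_j}{1+\beta_j}\bm\ell_j\quad(j\le n),\qquad\bm y_{n+1}=\bm\ell_n,\qquad a_{n+1}=1,
\]
and let $Y$ have rows $\bm y_j^{\T}$.
Then $\bm\ell_{j-1}=a_j\bm y_j+\bm\ell_j$, so $\bm\ell_j=\sum_{i>j}a_i\bm y_i$.
In particular, $\bm\ell=Y^{\T}\bm a$ with $\|\bm a\|^2\le n+1$.

We have $\|Y\|^2\le\sum_j\|\bm y_j\|^2\le2(n+1)$.
For any $\bm z$ and $1\le j\le n$,
\[
|\bm u_j^{\T}\bm z-\bm y_j^{\T}\bm z|\le|\bm\ell_j^{\T}\bm z|\le\sqrt n\,\|Y\bm z\| .
\]
Expanding $\bm z$ in the orthonormal basis $\bm u_1,\dots,\bm u_n,\bm\ell_n$ gives $\|\bm z\|\le(n+1)\|Y\bm z\|$.
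Thus $Y$ is nonsingular and $\kappa(Y)^2\le2(n+1)^3$.

We will take $A=Y^{\T}\widetilde AY$ with $\Gamma^{-1}I\preceq\widetilde A\preceq I$, which gives the bound on $\kappa(A)$.
By Proposition~\ref{prop:adm}(ii), the pair $(\bm v,Y^{\T}\widetilde{\bm x})$ is admissible for $A$ whenever $(Y\bm v,\widetilde{\bm x})$ is admissible for $\widetilde A$.

\emph{Step 2: the first $n$ queries.}
Since $\bm y_i^{\T}\bm v_j=0$ for $i>j$, the vector $Y\bm v_j$ is known at time $j$ and vanishes beyond its $j$-th entry.
Apply Proposition~\ref{prop:hide} to these vectors, with $d=n+1$, $N=n$ and $B=2k+2$.
By (a), the $j$-th answer $\widetilde{\bm x}_j$ also vanishes beyond its $j$-th entry.
So $Y^{\T}\widetilde{\bm x}_j$ is known at time $j$, and we return it.
By (b), we obtain a subspace $U$ with $\dim U\ge2k+3$ and $\bm e_{n+1}\in U$.
In particular, $\|\Pi_U\bm a\|\ge a_{n+1}=1$.

\emph{Step 3: the last $k$ queries.}
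Put $\bm w_j=Y\bm v_{n+j}$ for $j\le k$, and $\bm w_{k+1}=Y\bm r$.
Let $\bm f_1=\Pi_U\bm a/\|\Pi_U\bm a\|$.
When $\bm w_j$ becomes known, choose a unit vector $\bm f_{j+1}\in U$ orthogonal to $\bm f_1,\dots,\bm f_j$ and to $\bm w_1,\dots,\bm w_j$.
This is possible for $j\le k+1$, because $\dim U\ge2k+3$.
Let $F=[\bm f_1,\dots,\bm f_{k+2}]$.
Define a symmetric tridiagonal matrix $J$, and then $\widetilde A$, by
\[
\bm\xi^{\T}J\bm\xi=\frac{\|\bm\xi\|^2}{\Gamma}+\frac18\sum_{i=1}^{k+1}(\xi_i-\xi_{i+1})^2,
\qquad\widetilde A=I+F(J-I)F^{\T}.
\]
Then $\Gamma^{-1}I\preceq\widetilde A\preceq I$, and $\widetilde A$ is the identity on $U^\perp$.
By (c), the first $n$ answers are admissible.
The vector $F^{\T}\bm w_j$ vanishes beyond its $j$-th entry, so $\widetilde A\bm w_j$ depends only on $\bm w_j$ and $\bm f_1,\dots,\bm f_{j+1}$.
We can therefore answer query $n+j$ by $Y^{\T}\widetilde A\bm w_j=A\bm v_{n+j}$, which is admissible.

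\emph{Step 4: the ratio.}
Let $\bm w=\bm w_{k+1}$ and $\bm\xi=F^{\T}\bm w$.
Since $\xi_{k+2}=0$, the Cauchy-Schwarz inequality gives $\|\bm\xi\|^2\le\frac12(k+2)^2\sum_i(\xi_i-\xi_{i+1})^2$.
Using $\bm a^{\T}\bm w=1$, we get
\[
\|\bm r\|_A^2=\|\bm w\|^2-\|\bm\xi\|^2+\bm\xi^{\T}J\bm\xi
\ge\frac{\|\bm w\|^2}{4(k+2)^2}\ge\frac1{4(k+2)^2(n+1)} .
\]
For $\bm f=\sum_i\bm f_i$ we have $\bm a^{\T}\bm f=\|\Pi_U\bm a\|\ge1$ and $\bm f^{\T}\widetilde A\bm f=(k+2)/\Gamma$.
Hence
\[
\|\bm\ell\|_{A^{-1}}^2=\bm a^{\T}\widetilde A^{-1}\bm a\ge\frac{(\bm a^{\T}\bm f)^2}{\bm f^{\T}\widetilde A\bm f}\ge\frac{\Gamma}{k+2}.
\]
Multiplying the two bounds and using $k+2\le n+1$ proves (i).

(ii) Answer every query by $\bm x=\bm v$, and let
\[
A_\pm=I_{n-1}\oplus\begin{bmatrix}\rho&\pm\rho\eta\\ \pm\rho\eta&\rho\end{bmatrix}.
\]
Then $A_\pm^{-1}=A_\mp$ and $A_++A_-\preceq2\rho I$, so the run can occur for both matrices.
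Both have $\bm\ell^{\T}A_\pm^{-1}\bm\ell=\rho$.
Since the last entry of $\bm r$ is $1$, we have $\bm r^{\T}(A_++A_-)\bm r\ge2\rho$.
Thus $\chi^2\ge\rho^2$ for one of the two matrices.
\end{proof}

\begin{corollary}
Fix $0<\eta<\eta'<1$, $\rho'>\rho$ and $C>1$.
For each of the following tasks, the least number of $\eta$-MV with which a deterministic algorithm always succeeds is $n+\Theta(n/\log n)$ as $n\to\infty$:
\begin{itemize}
\item[\rm(a)] computing $Z=QR$ with $n$ columns and $D(Q)\le n^C$;
\item[\rm(b)] solving a weighted least squares problem with $n$ unknowns within the factor $\rho'$;
\item[\rm(c)] solving an spd system of order $n$ with relative error $\eta'$ in the $A$-norm.
\end{itemize}
The lower bounds remain valid when $\kappa(A)$ is restricted to be at most a suitable polynomial in $n$.
No number of MV guarantees a factor below $\rho$ in {\rm(b)}, or, for $n\ge2$, an error below $\eta$ in {\rm(c)}.
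\end{corollary}
\begin{proof}
For (a), the choice $k=\lceil n\log\rho/((C-1)\log n)\rceil$ suffices for large $n$, by \eqref{eq:main}.
Conversely, Theorem~\ref{thm:minimax}(i) with $\Gamma=4n^{2C}$ shows that $k+1>n\log\rho/\log(4n^C)$ is necessary.

The upper bounds for (b) and (c) are Theorem~\ref{thm:solve}.
For the lower bound in (b), apply Theorem~\ref{thm:lsq}(i) with $\Gamma=4(n+1)^6$ and $k=\lfloor n\log\rho/(7\log n)\rfloor$.
Its hypotheses hold for large $n$, and it gives $\chi\ge n+1$ with $\kappa(A)\le8(n+1)^9$.

Finally, suppose that $\bm x$ solves $A\bm x=\bm\ell$ with relative error $\eta'$.
By Proposition~\ref{prop:adm}(i), applied to $A^{-1}$, the residual $\bm r=\bm x/\bm\ell^{\T}\bm x$ has $\chi\le(1-\eta'^2)^{-1/2}$.
Both parts of Theorem~\ref{thm:lsq}, with $n-1$ unknowns, therefore transfer to (c).
\end{proof}

\section{Conclusions}
\label{sec:concl}
We have determined how many MV of relative energy error $\eta$ a deterministic algorithm needs for orthogonalization with a non-standard inner product, when all other operations are exact.
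For $\eta\le1/2$ and $\eta^2n<1$, the $n$ MV of MGS-HA already give the best order of accuracy available from $2n$ MV.
For fixed $\eta$ and large $n$, every $n$-MV algorithm has exponential worst-case distortion, and $k$ corrections reduce the exponent by the optimal factor $k+1$.
An excess of $\Theta(n/\log n)$ MV is necessary and sufficient for a distortion $n^C$ with $C>1$.
The same excess is necessary and sufficient for solving spd systems and weighted least squares problems to within any fixed small margin of the accuracy limits $\eta$ and $\rho$.

Three questions remain open.
The lower bounds use the worst errors allowed by \eqref{eq:model}, and they do not cover randomized algorithms that may fail with small probability.
We have not analyzed rounding errors outside the MV, which the floating-point conjecture in \cite{IY} also involves.
Lastly, the constant in front of $n/\log n$ is not determined.
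The constants of Algorithm~\ref{alg:qr} are small, but those of Algorithm~\ref{alg:solve} are large, and neither algorithm has been tested numerically.

\end{document}
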